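# Learning the Cramér–Rao Bound of a Normalizing Flow: Many Parameters Are Easier Than Few

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative Cramér–Rao bound estimates the Cramér–Rao bound (CRB) of an unknown channel by fitting a conditional normalizing flow to input–output samples. We determine how many samples this task requires, and show how to turn the estimate into a valid lower bound. The channel has $d$ measurements and $k\le d$ parameters. Its generator, inverse and score are Lipschitz and its Fisher information is well conditioned, but no architecture is assumed. Given $n\le e^{cd}$ training pairs, put $\lambda=d/\log n$. The minimax squared Frobenius error of the CRB matrix, and the smallest gap of a valid lower bound on its mean trace, are both of order $\min\{k,\lambda\log\lambda\}$. A fixed relative accuracy therefore costs $(2k)^{\Theta(d/k)}$ samples. This is polynomial in $d$ when $k$ is proportional to $d$, and exponential when $k$ is fixed. The upper bound is attained by a max–min selection rule among flows. The converse constructs a well-conditioned flow that conceals Fisher information from every learner.

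**Index Terms.** Cramér–Rao bound, normalizing flows, sample complexity, score matching, minimax estimation.

## I. Introduction

Evaluating the Cramér–Rao bound (CRB) requires the likelihood, which is often unknown. Habi, Messer and Bresler [1] proposed to learn it with a conditional normalizing flow and to report the CRB of the learned model. They called this the generative CRB (GCRB), and demonstrated it on image denoising and edge detection. They left two theoretical questions open: how limited data and limited representation power affect the GCRB, and how to make it a valid lower bound.

The error analysis of [1] is in terms of total variation distance and relative Fisher information, and does not say how much data makes these small. Finite-sample guarantees have since been given for Bayesian bounds computed with a prescribed class of score networks [2], [3]. Nonparametric estimators of Fisher information are studied in [4], [5]. Some restriction on the channel is unavoidable, because Fisher information has no nontrivial distribution-free upper confidence bound [6].

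The closest high-dimensional results concern regression and score estimation. Bizeul and Klartag [7] learn Lipschitz functions through polynomial approximation, and Bizeul [8] proves the Gaussian approximation rate for all strongly log-concave laws. Baliga [9] shows that estimating the gradient of a log-density to total squared error $d/m$ costs $\binom{d+m}{m}^{\Theta(1)}$ samples, assuming bounded curvature and bounded posterior covariances. A well-conditioned flow need satisfy none of these distributional assumptions. We know of no earlier matching upper and lower bounds for learning its CRB.

This paper answers both questions of [1] for well-conditioned flows with Lipschitz scores. Its contributions are as follows.

- We give a rule for selecting among flows and correcting their GCRBs. It returns a valid lower bound whose gap is quadratic in the representation error.
- We show that $\mathrm{poly}(d,m)\binom{2d+m}{m}$ samples give error $O(d/m)$, whatever the number of parameters. The distribution of the training inputs may be unknown.
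- We construct flows that concentrate this entire error on about $d/m$ parameters, so that almost nothing about their bounds can be learned.
- We deduce the minimax error up to constant factors, and the sample complexity $(2k)^{\Theta(d/k)}$.

The results concern sample size. The selection rule searches a large list and is not computationally efficient.

Sec. II states the problem and the method, and Sec. III gives the theorems. Sec. IV describes the flow used in the converse. Examples and conclusions follow in Secs. V and VI, and the proofs are in Sec. VII.

## II. A Valid Generative Cramér–Rao Bound

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Phi$ acts on vectors coordinatewise. Positive constants $c,C$ are absolute, while $C_L$ depends only on $L$. Their values may change between occurrences.

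### B. Data Model and Problem Statement

A *model* consists of an input density $\pi$ on $\mathbb R^k$ and a channel $p(r;\theta)$ on $\mathbb R^d$, with $1\le k\le d$. Its scores are
$$s(r;\theta)=\nabla_\theta\log p(r;\theta),\qquad u(\theta)=\nabla\log\pi(\theta).$$
Let $(\Theta,R)$ have density $\pi(\theta)p(r;\theta)$. We call the model *regular* if $\pi$ and $p$ are positive and $C^1$ in $\theta$, the vectors $\Theta,R,s,u$ are square integrable, and $\mathbb E[s\mid\Theta]=0$. Define
$$F(\theta)=\mathbb E[ss^T\mid\Theta=\theta],\qquad B(\theta)=F(\theta)^{-1},\qquad \mathcal B=\mathbb E\operatorname{Tr}B(\Theta).$$
Thus $B$ is the CRB. Under the usual conditions for the information inequality, $\mathcal B$ is a lower bound on $\mathbb E|\hat\theta(R)-\Theta|^2$ for every unbiased estimator.

**Assumption II.1.** For $L\ge1$, the class $\mathcal M(d,k,L)$ consists of the models with the following properties.

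- **A.1** $R=G(Z;\theta)$ with $Z\sim\mathcal N(0,I_d)$. The generator $G$ is $C^2$, and $G(\cdot;\theta)$ is a diffeomorphism with inverse $\nu(\cdot;\theta)$. Both $G$ and $\nu$ are $L$-Lipschitz jointly in their arguments, and $|G(0;0)|\le L\sqrt d$.
- **A.2** The score $s$ is $L$-Lipschitz jointly in $(r,\theta)$.
- **A.3** $L^{-1}I\preceq F(\theta)\preceq LI$ for all $\theta$.
- **A.4** $\Theta=H(Z')$, where $Z'\sim\mathcal N(0,I_k)$ is independent of $Z$, the map $H$ is $L$-Lipschitz, and $|H(0)|\le L\sqrt d$. The density $\pi$ is positive and $C^1$, and $u$ is $L$-Lipschitz.

**Problem 1.** Given $n$ i.i.d. pairs from an unknown model in $\mathcal M(d,k,L)$, find a matrix function $\hat B$ and a number $\underline{\mathcal B}$ such that
$$\mathbb E\|\hat B(\Theta)-B(\Theta)\|_F^2\le\varepsilon, \tag{1}$$
$$\mathcal B-\varepsilon\le\underline{\mathcal B}\le\mathcal B. \tag{2}$$
The expectation in (1) is over a fresh input.

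Let $\mathcal E_1(n)$ be the infimum of the $\varepsilon$ for which some procedure achieves (1) with probability at least $3/4$ on every model in the class. Define $\mathcal E_2(n)$ in the same way from (2). These procedures are arbitrary and need not use a generative model.

### C. Method

Take a list of $N$ candidate models in $\mathcal M(d,k,L)$, fixed independently of the data. It may include flows trained on other samples. Candidate $i$ has scores $s_i,u_i$ and GCRB $B_i$, and $s_i$ and $B_i$ can be computed from its flow as in [1]. Define
$$\ell_l=|u_l|^2+2\operatorname{div}u_l,$$
$$\ell_{ijl}=2\operatorname{Tr}B_i+|B_is_j|^2+2\operatorname{div}_\theta(B_i^2s_j)+2\langle u_l,B_i^2s_j\rangle. \tag{3}$$
These are known functions of $(\theta,r)$, defined almost everywhere. A bar denotes their average over the training set.

**Algorithm 1** (with margin $\eta$).

1. Choose $\hat l$ to minimize $\bar\ell_l$.
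2. For each $i$, compute $V_i=\min_j\bar\ell_{ij\hat l}$.
3. Choose $\hat\imath$ to maximize $V_i$.
4. Return $\hat B=B_{\hat\imath}$ and $\underline{\mathcal B}=V_{\hat\imath}-\eta$.

Step 1 is score matching [10], and Step 2 is a weighted form of the Fisher score matching of [2]. In Step 2, the other candidates challenge the bound proposed by flow $i$ by exhibiting information that it missed. The first-order errors cancel, as they do in one-step semiparametric estimation [11].

## III. Theoretical Properties

### A. Learning Error

We measure the representation error of the list by
$$\rho=\min_j\mathbb E\big[\,|s_j-s|^2+|u_j-u|^2+\|B_j-B\|_F^2\,\big], \tag{4}$$
where all functions are evaluated at a pair $(\Theta,R)$ from the true model. Let $\tau$ be the largest absolute difference between the training average and the expectation of any $\ell_l$ or $\ell_{ijl}$.

**Theorem III.1 (Learning error).** *Let the true model be regular and satisfy A.3. If $\eta\ge3L^2(\rho+\tau)$, then $V_i-\eta\le\mathcal B$ for every candidate $i$. Moreover,*
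$$\mathcal B-3\eta\le\underline{\mathcal B}\le\mathcal B,\qquad \mathbb E\|\hat B-B\|_F^2\le3L\eta.$$

Here the true channel need not be in the list, or even in $\mathcal M(d,k,L)$. A poor candidate yields a loose bound, but the bound remains valid.

### B. Sampling Error

To set the margin we need a bound on $\rho$. A single list provides one for the entire class.

**Lemma III.2.** *For every integer $m\ge1$ there is a list with*
$$\log N\le10\,d^2m\binom{2d+m}{m}$$
*such that $\rho\le C_Ld/m$ for every model in $\mathcal M(d,k,L)$.*

**Theorem III.3 (A valid bound from finite data).** *Let $0<\delta<1$ and*
$$n\ge d^4m^3\binom{2d+m}{m}\log\frac2\delta. \tag{5}$$
*Run Algorithm 1 on this list with margin $C_Ld/m$, for a sufficiently large $C_L$. For every model in $\mathcal M(d,k,L)$, with probability at least $1-\delta$, both (1) and (2) hold with $\varepsilon=3LC_Ld/m$.*

### C. Hidden Information

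**Theorem III.4.** *For every $A>1$ there is a constant $L_A$ with the following property. Let $h$ be an integer with $1\le h\le\min\{k,d/30\}$, and let*
$$n\le\tfrac1{100}(2h)^{d/(48h)}. \tag{6}$$
*There are two families $\mathcal F_0,\mathcal F_1\subset\mathcal M(d,k,L_A)$ of $C^\infty$ flows with standard normal inputs such that:*

1. *Every member of $\mathcal F_0$ has CRB $\operatorname{diag}(I_h,B'(\theta))$. Every member of $\mathcal F_1$ has CRB $\operatorname{diag}(\gamma^{-1}I_h,B'(\theta))$, for one constant $\gamma\ge A$ and the same $B'$.*
2. *No test based on $n$ training pairs identifies the family with probability at least $3/4$ on every member.*

When $h=k$, the channels are linear: $R=(\theta,0)+V$, with only the noise law unknown. Even then the CRB cannot be determined within a factor smaller than $A$.

For strongly log-concave measurements, each coordinate of a Lipschitz score has a degree-$m$ approximation with squared error $O(1/m)$ [8]. The approximation error is then spread over the coordinates. Theorem III.4 shows that bi-Lipschitz images of the Gaussian behave differently, since they can place a constant error on a single parameter until $n$ is exponential in $d$.

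### D. The Minimax Error

**Theorem III.5.** *There are absolute constants $L_0,c>0$ with the following property. Let $L\ge L_0$, $1\le k\le d$ and $3\le n\le e^{cd}$, and put $\lambda=d/\log n$. Then, for $i=1,2$,*
$$c\min\{k,\lambda\log\lambda\}\le\mathcal E_i(n)\le C_L\min\{k,\lambda\log\lambda\}.$$

In effect, the training set leaves the bounds of about $\lambda\log\lambda$ parameters undetermined, however many parameters there are. Since $\mathcal B$ is of order $k$, the relative error falls as $k$ grows.

**Corollary III.6.** *Let $n^*$ be the least sample size at which some procedure achieves $(1-\epsilon)\mathcal B\le\underline{\mathcal B}\le\mathcal B$ with probability at least $3/4$ throughout $\mathcal M(d,k,L)$. If $L\ge L_0$, $d\ge30$, and $\epsilon>0$ is below an absolute constant, then*
$$\tfrac1{100}(2k)^{c\,d/k}\le n^*\le(2k)^{C_L\,d/(\epsilon k)}.$$

## IV. A Normalizing Flow That Hides Information

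The flow writes a latent variable into fine oscillations of many coordinates and then erases the visible copy of its sign. It lets that sign control the noise on the parameter. Finally, it scrambles the oscillations by a small secret dither. The first and last steps resemble dithered watermarking [12]. The difficulty is to keep every step invertible and well conditioned.

Fix an integer $D\ge4$, put $M=\lceil\sqrt D\rceil$, and identify $\mathbb R^2$ with $\mathbb C$. Choose smooth cutoffs with values in $[0,1]$:

- $\chi$ is nonzero and supported in $[1,2]$.
- $\chi_0=1$ on $[0,1]$ and $\chi_0=0$ on $[2,\infty)$.
- $\chi_1=1$ on $[0,2]$ and $\chi_1=0$ on $[3,\infty)$.

Let $c_0=\mathbb E\chi(|z|)^2/80$, where $z$ is standard normal in $\mathbb R^2$. Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ below $-c_0$ and to $1$ above $c_0$. Choose a smooth odd $\psi_0:\mathbb R\to[-1,1]$ equal to $0$ on $[-c_0,c_0]$ and to $1$ above $2c_0$.

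The twists $U_\alpha(w)=e^{\mathrm i\alpha\chi_1(|w|)}w$ form a group in $\alpha$. They preserve both Lebesgue and Gaussian measure on $\mathbb C$. For $x\in\mathbb C^D$ and $\omega\in\mathbb R^D$, put
$$S_\omega x=\big(U_{\omega_j/M}(x_j)\big)_{j\le D},\qquad q(x)=\frac1D\sum_{j=1}^D\chi(|x_j|)\cos(M\arg x_j).$$

Let $g$ be smooth, odd and supported in $[-1,1]$, with $|g|\le1/2$. For $|b|\le1$, let $T_b$ be the increasing map that transports $\varphi$ to $\varphi(1+bg)$. It is smooth jointly in $b$ and its argument, and is the identity outside $[-1,1]$.

One *block* has a scalar parameter $\theta$ and standard normal latent variables $(z_0,w,z)\in\mathbb R\times\mathbb C\times\mathbb C^D$. It applies four layers.

1. **Write.** With $t=\frac12\sin(\operatorname{Re}w)$, set
$$x_j=z_j\exp\big(-\mathrm i\,t\,\chi(|z_j|)\sin(M\arg z_j)/M\big).$$
2. **Fold.** Set $w'=U_{\pi\psi(q(x))}(w)$.
3. **Measure.** With $b=\chi_0(|w'|)\psi_0(q(x))$, set $r_0=\theta+T_b(z_0)$.
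4. **Dither.** Output $(r_0,w',S_\omega x)$.

The full flow runs $h$ blocks in parallel. It has $P=hD$ further latent coordinates $y$, which it outputs unchanged. These define an *address* $a=2\pi\Phi(y)$, uniform on $[0,2\pi]^P$. The $P$ dither phases are the coordinates of $\Omega(a)$, for a *key* $\Omega:\mathbb R^P\to[0,2\pi]^P$.

A phase acts through a rotation by $\omega_j/M$. The key may therefore have Lipschitz constant of order $\sqrt D$ without harming the conditioning of the flow. Sec. VII-E shows that such a key can look random on $(2h)^{cD}$ addresses.

## V. Measurement Model Examples

With standard normal inputs, the linear Gaussian model of [1] satisfies Assumption II.1 with a dimension-free $L$ when the singular values of its two matrices are bounded above and below. So does pixelwise signal-dependent noise with density $\varphi(v)(1+g(v,\theta_i))$. Here $g$ is odd in $v$, supported in $|v|\le1$, bounded by $1/2$, and has bounded derivatives of all orders.

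One may also pass the measurement through an unknown bi-Lipschitz $C^2$ diffeomorphism fixing the origin, which only changes $L$. Such a map can put arbitrarily fine oscillations into the density. The class is consequently not totally bounded in total variation, the distance used in the error analysis of [1].

The two imaging problems of [1] have the dimensions of the two extremes of Corollary III.6. Denoising has $k=d$, where polynomially many samples suffice. Inequality (1) then also controls the per-pixel bounds for most pixels and inputs. Edge detection has $k=2$, where the worst case takes $e^{\Theta(d)}$ samples. A trustworthy bound for such a problem must rely on further knowledge, such as a restricted architecture.

## VI. Conclusions and Future Work

For well-conditioned flows with Lipschitz scores, a valid data-driven CRB exists, and its optimal gap is of order $\min\{k,\lambda\log\lambda\}$. A selected and corrected GCRB attains this order, and no other method improves on it.

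The global Lipschitz conditions exclude unbounded multiplicative noise, including the exact noise level function model of [1]. Theorem III.1 still applies to regular channels of this kind that satisfy A.3, but $\rho$ must then be bounded separately. Other open questions are which architectures admit an efficient selection rule, and whether information can still be hidden when the flow is nearly an isometry or has uniformly bounded higher derivatives.

## VII. Proofs

### A. Properties of the Class

**Lemma VII.1.** *Every model in $\mathcal M(d,k,L)$ is regular, and its $B$ is $C_L$-Lipschitz in Frobenius norm. With $\Xi=(Z,Z')$, the map*
$$\Gamma(\Xi)=\big(\Theta,\,R,\,s(R;\Theta),\,u(\Theta),\,B(\Theta)\big)$$
*is $C_L$-Lipschitz and satisfies $\mathbb E|\Gamma|^2\le C_Ld$.*

*Proof.* Put $Y_\theta=s(G(Z;\theta);\theta)$, which is $C_L$-Lipschitz in $(Z,\theta)$. Then $\int|\nabla_\theta p|\,dr=\mathbb E|Y_\theta|$ is locally bounded. By Fubini's theorem and $\int p\,dr=1$, the line integral of $\mathbb EY_\theta$ along any segment vanishes. Continuity gives $\mathbb EY_\theta=0$. Lipschitz functions of $\Xi$ are square integrable, so the model is regular.

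For a random vector $X$, Cauchy–Schwarz and A.3 give $|\mathbb E[X_iY_\theta]|^2\le L\,\mathbb EX_i^2$. Summing over $i$ gives $\|\mathbb E[XY_\theta^T]\|_F^2\le L\,\mathbb E|X|^2$. Apply this to both terms of
$$F(\theta)-F(\theta')=\mathbb E[(Y_\theta-Y_{\theta'})Y_\theta^T]+\mathbb E[Y_{\theta'}(Y_\theta-Y_{\theta'})^T].$$
It follows that $F$ is $C_L$-Lipschitz. So is $B$, because $B(\theta)-B(\theta')=B(\theta)(F(\theta')-F(\theta))B(\theta')$. Hence $\Gamma$ is $C_L$-Lipschitz.

The second moments of $\Theta$ and $R$ are at most $C_Ld$ by A.1 and A.4. Also $\mathbb E|s|^2\le Lk$ and $\|B\|_F^2\le L^2k$. Finally, integration by parts gives $\mathbb E|u|^2=-\mathbb E\operatorname{div}u\le Lk$. ∎

### B. Proof of Theorem III.1

Let $f(r,\theta)$ be locally Lipschitz, with $f$ and $\nabla_\theta f$ of at most linear growth. Integration by parts with a cutoff in $\theta$, followed by dominated convergence, gives
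$$\mathbb E\operatorname{div}_\theta f=-\mathbb E\langle s+u,f\rangle. \tag{7}$$
Taking $f=u_l$ yields $\mathbb E\ell_l=\mathbb E|u_l-u|^2-\mathbb E|u|^2$. Therefore
$$\mathbb E|u_{\hat l}-u|^2\le\rho+2\tau. \tag{8}$$

Put $\Delta_i=\mathbb E\operatorname{Tr}[(B_i-B)F(B_i-B)]$. Expanding the product gives
$$\mathbb E\big[2\operatorname{Tr}B_i-|B_is|^2\big]=\mathcal B-\Delta_i.$$
By Lemma VII.1 we may take $f=B_i^2s_j$ in (7). Using also $\mathbb E[s\mid\Theta]=0$, we obtain
$$\mathbb E\ell_{ijl}=\mathcal B-\Delta_i+\mathbb E|B_i(s_j-s)|^2+2\,\mathbb E\langle B_i(u_l-u),B_i(s_j-s)\rangle. \tag{9}$$

Take $l=\hat l$. Completing the square and using (8), the last two terms of (9) sum to at least $-L^2(\rho+2\tau)$ for every $j$. For a minimizer $j^*$ of (4), they sum to at most $2L^2\rho+L^2(\rho+2\tau)$. Passing to training averages costs at most $\tau$. Thus, for every $i$,
$$|V_i-(\mathcal B-\Delta_i)|\le3L^2(\rho+\tau)\le\eta.$$

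Since $\Delta_i\ge0$, we have $V_i-\eta\le\mathcal B$. Since $\Delta_{j^*}\le L\rho\le\eta$, we have $V_{\hat\imath}\ge V_{j^*}\ge\mathcal B-2\eta$. This gives the lower bound on $\underline{\mathcal B}$, and also $\Delta_{\hat\imath}\le3\eta$. By A.3, $\mathbb E\|\hat B-B\|_F^2\le L\Delta_{\hat\imath}\le3L\eta$. ∎

### C. Proofs of Lemma III.2 and Theorem III.3

*Proof of Lemma III.2.* We use Hermite truncation, as in [7], in the latent space. Let $\Pi_m$ be the $L^2$ projection onto polynomials in $\Xi$ of degree at most $m$. The Jacobian of $\Gamma$ has at most $2d$ columns, each of norm at most $C_L$. The Hermite expansion therefore gives
$$\mathbb E|\Gamma-\Pi_m\Gamma|^2\le\frac{\mathbb E\|\nabla\Gamma\|_F^2}{m+1}\le\frac{C_Ld}{m}.$$

As the model ranges over the class, $\Pi_m\Gamma$ stays in a ball of radius $\sqrt{C_Ld}$ in a space of dimension at most $5d^2\binom{2d+m}m$. Choose a maximal set of models whose projections are separated by $m^{-1/2}$ times this radius. Comparing volumes gives
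$$\log N\le5d^2\binom{2d+m}m\log(1+2\sqrt m),$$
which implies the stated bound. By maximality, every model has a candidate $j$ with $\mathbb E|\Gamma-\Gamma_j|^2\le C_Ld/m$.

Let $(\Theta_j,R_j)$ be generated by that candidate from the same $\Xi$. Then
$$|s_j(R;\Theta)-s(R;\Theta)|\le L|(\Theta,R)-(\Theta_j,R_j)|+|s_j(R_j;\Theta_j)-s(R;\Theta)|.$$
The right side is at most $(L+1)|\Gamma-\Gamma_j|$. The same argument applies to the Lipschitz functions $u_j$ and $B_j$. Hence $\rho\le C_Ld/m$. ∎

*Proof of Theorem III.3.* The Lipschitz and moment bounds for candidate $j$ imply
$$|s_j(r;\theta)|+|u_j(\theta)|\le C_L(\sqrt d+|r|+|\theta|).$$
Also $|\operatorname{div}u_l|\le Lk$ and $|\operatorname{div}_\theta(B_i^2s_j)|\le C_Lk(1+|s_j|)$. Under the true model, every loss is thus bounded in absolute value by $C_Ld(d+|\Xi|^2)$, and has subexponential norm at most $C_Ld^2$.

By Bernstein's inequality [13], an average of $n$ i.i.d. variables of subexponential norm $K$ deviates from its mean by more than $CK(\sqrt{x/n}+x/n)$ with probability at most $2e^{-x}$. A union bound over the $N^3+N$ losses shows that, with probability at least $1-\delta$,
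$$\tau\le C_Ld^2(\sqrt\beta+\beta),\qquad \beta=\frac{\log(2N/\delta)}n.$$
By (5) and Lemma III.2, $\beta\le16/(dm)^2$. So $\tau\le C_Ld/m$, and Theorem III.1 applies. ∎

### D. Analysis of the Hiding Flow

**Lemma VII.2.** *Let the key be smooth and $C\sqrt D$-Lipschitz. Then the flow of Sec. IV is smooth and satisfies A.1–A.3 with a constant depending only on $g$. Its Fisher information is $\gamma I_h$, where $\gamma$ does not depend on the key and*
$$\gamma\ge1+c\int g'^2\varphi.$$
*If $g=0$, then $\gamma=1$.*

*Proof.* Each layer has the coupling form $(X,Y)\mapsto(X,f_X(Y))$. Such a map is bi-Lipschitz if the maps $f_X$ are uniformly bi-Lipschitz and $X\mapsto f_X(Y)$ is uniformly Lipschitz. Running blocks in parallel does not change the constants. We check the layers in turn.

For fixed $t$, the first layer changes $z_j$ only on $1\le|z_j|\le2$. In polar coordinates its Jacobian is triangular and bounded, with diagonal entries $1$ and $1-t\chi\cos(M\arg z_j)\in[\frac12,\frac32]$. The derivative of $x$ in $t$ has norm at most $2\sqrt D/M\le2$.

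Next, $|\nabla q|\le(\sup|\chi'|+M)/\sqrt D\le C$. For $|\alpha|\le2\pi$, the twist $U_\alpha$ is uniformly bi-Lipschitz, and it is $3$-Lipschitz in $\alpha$. This handles the second layer and shows that $b$ is Lipschitz in $(w',x)$. The third layer is controlled by compactness, because $T_b$ is the identity outside $[-1,1]$. In the fourth layer, $S_\omega x$ is $(3/M)$-Lipschitz in $\omega$, which cancels the factor $\sqrt D$ from the key. Since $G(0;0)=0$, A.1 follows.

Only the outputs $r_0$ depend on the parameters. Given all other outputs, they are independent across blocks, and $v=r_0-\theta$ has density $\varphi(1+bg)$. The score of a block is therefore
$$v-\frac{bg'(v)}{1+bg(v)}.$$
This is Lipschitz in $(v,b)$. The vector of all the $b$'s is a Lipschitz function of the measurement, through the inverse of the fourth layer. This proves A.2.

The block scores are conditionally independent and centered. Since $v^2g(v)$ and $vg'(v)$ are odd, their common variance is
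$$\gamma=1+\mathbb E\Big[b^2\int\frac{g'^2\varphi}{1+bg}\Big].$$
This proves A.3. It remains to show that $\mathbb Eb^2\ge c$.

The angle $M\arg z_j$ is uniform modulo $2\pi$ and independent of $|z_j|$. Bessel's integral gives
$$\frac1{2\pi}\int_0^{2\pi}\cos(\alpha-\sigma\sin\alpha)\,d\alpha=J_1(\sigma)\ge\frac\sigma4\qquad(0\le\sigma\le1).$$
On the event $\{|w|\le1,\ \operatorname{Re}w\ge\frac12\}$, whose probability is a positive absolute constant, we have $t\ge1/5$. Hence, on this event,
$$\mathbb E[q(x)\mid w]\ge\frac t4\,\mathbb E\chi(|z_1|)^2\ge4c_0.$$
As $q\le1$, we have $q\ge2c_0$ with conditional probability at least $2c_0$. In that case $b=1$, because $|w'|=|w|$. ∎

**Lemma VII.3 (Exact cancellation).** *If $\omega$ is uniform on $[0,2\pi]^D$ and independent of the latent variables, then the output law of a block does not depend on $g$.*

*Proof.* For bounded measurable $f$, let $\Psi(\omega)=\mathbb E[b\,f(w',S_\omega x)]$, with $\omega$ held fixed. We use two substitutions that preserve the latent Gaussian law. Recall that $\chi_1=1$ wherever $\chi\ne0$.

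First replace $z$ by $S_{2\pi e_j}z$, where $e_j$ is a coordinate vector. This replaces $x$ by $S_{2\pi e_j}x$ and leaves $q$, $w'$ and $b$ unchanged. Thus $\Psi$ is $2\pi$-periodic in each coordinate.

Now replace $(w,z)$ by $(-w,S_{\pi\mathbf 1}z)$. Both $t$ and $\chi(|z_j|)\sin(M\arg z_j)$ change sign, so $x$ becomes $S_{\pi\mathbf 1}x$. Consequently $q$ and $b$ change sign. Wherever $b\ne0$, we have $|w|<2$ and $|q|>c_0$. There $w'=-\operatorname{sign}(q)\,w$, which the substitution leaves unchanged. Hence $\Psi(\omega)=-\Psi(\omega+\pi\mathbf 1)$.

These two facts show that $\Psi$ has mean zero over $[0,2\pi]^D$. The only dependence of the output law on $g$ is through the term $b\,g(v)\varphi(v)$ in the conditional density of $v$. Its contribution therefore vanishes. ∎

### E. A Lipschitz Key That Looks Random

Let $\mathcal K=\{\pm e_1,\dots,\pm e_h\}^D\subset\mathbb Z^P$ and $Q=|\mathcal K|=(2h)^D$. Since $D\ge4$,
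$$P^2\le Q\le2^P. \tag{10}$$
Define the unit vector
$$\phi(a)=Q^{-1/2}\big(\cos\langle\kappa,a\rangle,\ \sin\langle\kappa,a\rangle\big)_{\kappa\in\mathcal K}\in\mathbb R^{2Q}.$$
A uniformly chosen $\kappa$ has covariance $I/h$ and norm $\sqrt D$. The directional derivatives therefore satisfy
$$|\partial_e\phi|=|e|/\sqrt h,\qquad|\partial_e^2\phi|\le D|e|^2. \tag{11}$$
Let $W$ be a $P\times2Q$ matrix of independent standard normal entries, and define the raw key
$$\Omega_W(a)=2\pi\Phi(W\phi(a)).$$

**Lemma VII.4.**

*(a) Let $a_1,\dots,a_n$ be independent uniform addresses, independent of $W$. The joint law of the addresses and the phases $\Omega_W(a_i)$ is within total variation $nQ^{-1/4}$ of the law in which all of them are independent and uniform.*

*(b) There is a set of good points, depending on $W$, on which $\Omega_W$ is $C\sqrt D$-Lipschitz. Each fixed point is good with probability at least $1-e^{-P}$.*

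*Proof.* (a) Given the addresses, the $P$ rows of $(W\phi(a_1),\dots,W\phi(a_n))$ are independent $\mathcal N(0,\Sigma)$ vectors, where
$$\Sigma_{ij}=Q^{-1}\sum_{\kappa\in\mathcal K}e^{\mathrm i\langle\kappa,a_i-a_j\rangle}.$$
The diagonal entries are $1$. Orthogonality of characters gives $\mathbb E\Sigma_{ij}^2=1/Q$ for $i\ne j$.

If $\|\Sigma-I\|_F\le\frac12$, the relative entropy of one row from $\mathcal N(0,I)$ is at most $\frac12\|\Sigma-I\|_F^2$. Pinsker's inequality then bounds the total variation for all rows by $\sqrt P\|\Sigma-I\|_F$. Otherwise this bound is trivial, since $P\ge4$. Its expectation is at most $n\sqrt{P/Q}\le nQ^{-1/4}$ by (10). Applying $2\pi\Phi$ proves (a).

(b) For a bounded set $E$, write $\mathrm w(E)=\mathbb E\sup_{x\in E}\langle\zeta,x\rangle$, with $\zeta$ standard normal. We use three standard facts [13].

- By the Sudakov–Fernique inequality, a $K$-Lipschitz map multiplies $\mathrm w$ by at most $K$.
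- If $E$ lies in the centered ball of radius $r$, Chevet's inequality gives $\mathbb E\sup_{x\in E}|Wx|\le C(\mathrm w(E)+r\sqrt P)$.
- This supremum exceeds its mean by $\sigma$ with probability at most $e^{-\sigma^2/(2r^2)}$.

Fix $a$ and consider the secants $(\phi(a+e)-\phi(a))/|e|$ for $0<|e|\le\sqrt h$. By (11), they lie in the ball of radius $h^{-1/2}$. Split them into $P$ dyadic pieces $\varrho/2<|e|\le\varrho$ and a last piece $|e|\le2^{-P}\sqrt h$.

By the first fact, a dyadic piece has width at most $(2/\varrho)\,h^{-1/2}\varrho\sqrt P=2\sqrt D$. By (11), the last piece lies within distance $D2^{-P-1}\sqrt h$ of $\{\partial_e\phi(a):|e|=1\}$. Using (10), its width is at most
$$\sqrt D+D2^{-P-1}\sqrt h\sqrt{2Q}\le2\sqrt D.$$
Apply the other two facts to each piece, with $r=h^{-1/2}$ and $\sigma=2\sqrt D$. Except with probability $(P+1)e^{-2P}\le e^{-P}$,
$$|W(\phi(a+e)-\phi(a))|\le C\sqrt D\,|e|\qquad\text{for all }|e|\le\sqrt h.$$

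Call $a$ good when this holds. Since $\Phi$ is Lipschitz, $\Omega_W$ then satisfies the same inequality with a larger $C$. For $|e|>\sqrt h$ it does so as well, because its range has diameter at most $2\pi\sqrt P=2\pi\sqrt D\sqrt h$. ∎

### F. Proof of Theorem III.4

Put $D=\lfloor d/(6h)\rfloor-1$. Then $D\ge4$ and $D\ge d/(12h)$, so (6) gives $n\le Q^{1/4}/100$. The flow of Sec. IV carries the first $h$ parameters and uses $3h(D+1)\le d/2$ coordinates.

*The remaining parameters.* We measure each further pair $(\theta',\theta'')$ by one independent coordinate with density
$$\varphi(v)\big(1+g_1(v)\cos\theta''+g_2(v)\sin\theta''\big),\qquad v=r-\theta'.$$
Here $g_1,g_2$ are fixed nonzero smooth odd functions, bounded by $1/2$, with disjoint supports in $[-1,1]$. By compactness and periodicity, the increasing transport and the score satisfy A.1 and A.2.

The two parameter derivatives of this density are linearly independent: the second is not identically zero but vanishes for $|v|>1$, where the first does not. Periodicity then gives A.3. A leftover parameter is measured in standard normal noise.

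This takes $\lceil(k-h)/2\rceil\le d/2$ coordinates, and all unused coordinates are pure noise. This part of the channel defines $B'$.

*The two families.* By Kirszbraun's theorem [14], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. For each $W$, extend $\Omega_W$ from its good set, project the values onto $[0,2\pi]^P$, and mollify. The result is a smooth $C\sqrt D$-Lipschitz key.

Use this key with $g=0$ to obtain a member of $\mathcal F_0$. Use it with a fixed $g$ having $\int g'^2\varphi$ sufficiently large, depending only on $A$, to obtain a member of $\mathcal F_1$. Lemma VII.2 gives membership in $\mathcal M(d,k,L_A)$ and the first assertion.

The maps $S_\omega$ preserve volume and depend smoothly on $\omega$. The image under $S_\omega$ of a fixed density is thus continuous in $\omega$ in $L^1$. By dominated convergence, for each $W$ we can mollify so finely that both training-set laws change by at most $1/100$ in total variation.

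*Indistinguishability.* Suppose that a test is correct with probability at least $3/4$ on every member of both families. Undoing the mollification costs at most $1/100$. Replacing the extended key by $\Omega_W$ changes the training set only if some address is not good. Averaged over $W$, this has probability at most $ne^{-P}\le1/100$, by (10).

By Lemma VII.4(a), replacing the raw phases by independent uniform phases costs another $1/100$. The test is now correct with probability at least $0.72$ under each hypothesis. But by Lemma VII.3, the two hypotheses now give the same law to the training set. The two probabilities must therefore sum to one, a contradiction. ∎

### G. Proofs of Theorem III.5 and Corollary III.6

Let $L_0$ be the constant of Theorem III.4 for $A=2$. The CRBs of the two families differ by at least $h/4$ in squared Frobenius norm, and by at least $h/2$ in trace. A procedure with smaller errors than those in (12) would give a test. So, under the conditions of that theorem,
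$$\mathcal E_1(n)\ge h/16,\qquad\mathcal E_2(n)\ge h/2. \tag{12}$$

*Proof of Theorem III.5.* Since $\lambda\ge1/c$, we may assume that $\lambda$ exceeds any given absolute constant.

For the lower bound, take
$$h=\big\lfloor\min\{k,\ d/600,\ \lambda\log\lambda/600\}\big\rfloor.$$
Then $h\ge1$, and $h\ge\min\{k,\lambda\log\lambda\}/1200$ because $k\le d$. We also have $\log(2h)/h\ge300/\lambda$. For $h\le\sqrt\lambda$ this holds because $\lambda$ is large, and for $h>\sqrt\lambda$ it follows from $h\le\lambda\log\lambda/600$. Therefore
$$\frac d{48h}\log(2h)\ge6\log n\ge\log(100n).$$
This is (6), so (12) applies.

For the upper bound, returning zero has error at most $L^2k$ in both problems. This suffices when $n\le\lambda^{16}$, since then $\lambda\log\lambda\ge d/16$. Otherwise put $m=\lfloor\log n/(4\log\lambda)\rfloor$. Then $1\le m\le d$ and $d/m\le8\lambda\log\lambda$. For large $\lambda$,
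$$\binom{2d+m}m\le(3ed/m)^m\le\lambda^{2m}\le\sqrt n,$$
$$d^4m^3\log8\le3\lambda^4(\log n)^7\le3n^{1/4}(\log n)^7\le\sqrt n.$$
So (5) holds with $\delta=1/4$, and Theorem III.3 gives error at most $C_L\lambda\log\lambda$. ∎

*Proof of Corollary III.6.* Since $\mathcal B\ge k/L$, Theorem III.3 gives the required accuracy with $m=\lceil C_Ld/(\epsilon k)\rceil$. Then $d\le km$ and $\binom{2d+m}m\le(e(1+2k))^m$. For $\delta=1/4$, the right side of (5) is thus at most $(2k)^{Cm}$.

For the converse, take $h=\min\{k,\lfloor d/30\rfloor\}\ge k/60$. On the two families, $\mathcal B$ is at most $L_0k$, and its two values differ by at least $k/120$. Relative accuracy $\epsilon<1/(120L_0)$ would distinguish them. Theorem III.4 therefore gives
$$n^*\ge\tfrac1{100}(2h)^{d/(48h)}\ge\tfrac1{100}(2k)^{c\,d/k}.\qquad∎$$
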